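# Limits to the Equivalence of Minimizing and Stationary Sequences of Merit Functions for Monotone Complementarity Problems and Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fukushima and Pang showed that the minimizing and stationary sequences of two merit functions coincide under smoothness and regularity conditions. We show that monotonicity and solvability cannot replace regularity, even if the merit function is redesigned. For the complementarity problem in two or more variables, every continuously differentiable merit function computed from local information about the mapping fails to give the equivalence on some solvable monotone problem with bounded derivatives of all orders. For merit functions of the form $G(x,F(x))$ with $G$ continuously differentiable, the failure occurs within an explicit family with finitely many parameters. The family can consist of semialgebraic problems in three or more variables, or of affine semidefinite complementarity problems of order three or more. In contrast, the equivalence is attainable for solvable monotone problems over the orthant that are linear or have one variable.

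**Keywords** Complementarity problems, variational inequalities, merit functions, stationary sequences, Baire category.

**AMS Subject Classifications** 90C30, 90C33

## 1 Introduction

A merit function converts a nonlinear complementarity problem (NCP) or a variational inequality (VI) into the minimization of a function $\theta\ge0$ that vanishes exactly at the solutions. Descent methods typically drive $\nabla\theta$ to zero, whereas the goal is to drive $\theta$ to zero. Along an unbounded sequence, neither outcome need imply the other.

For convex minimization, this gap was studied by Auslender, Cominetti and Crouzeix [1, 2]; later developments include [6, 12]. Fukushima and Pang [10] studied it for the Fischer–Burmeister and D-gap functions; see also [9]. They proved that a minimizing sequence is stationary if the Jacobian of the mapping is bounded on the sequence and uniformly continuous near it. For the converse they imposed a regularity condition on the sequence. Their two counterexamples concern the Fischer–Burmeister function and use nonmonotone mappings.

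One might hope that a better merit function would make regularity unnecessary for solvable monotone problems. Monotonicity already ensures that stationary *points* of the Fischer–Burmeister merit function are solutions [11]. Moreover, other defects of that function, such as unbounded level sets on strictly feasible monotone problems, were removed by changing the merit function [5, 13].

We prove two impossibility theorems for differentiable, unconstrained merit functions in the original variables. The first allows the merit function to use any local information about the mapping, including derivatives of all orders and proximal steps. It applies to the NCP in two or more variables, and its counterexample depends on the merit function. The second concerns functions $G(x,F(x))$ with $G$ continuously differentiable, the form of both functions in [10]. Its counterexamples lie in a fixed family. In one version, the family consists of convex quadratic programs in four variables with one second-order cone constraint and one sign constraint.

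The two theorems have the same structure. If stationary sequences are minimizing on certain simple problems, then some other problem has a minimizing sequence along which $\|\nabla\theta\|\to\infty$. All the problems involved are solvable, and their mappings are gradients of convex functions and have bounded, Lipschitz continuous Jacobians. Thus they satisfy the smoothness assumptions of [10] along every sequence. We know of no earlier result that excludes the equivalence for such a general class of merit functions.

Section 2 defines the classes of merit functions and proves a lemma on level sets. Section 3 identifies two cases of the NCP where the equivalence is attainable and proves the first theorem. Section 4 proves the second.

Norms are Euclidean, and $B(x,r)$ is the closed ball with center $x$ and radius $r$. We write $x_+=\max(x,0)$ and $x_-=\max(-x,0)$, componentwise.

## 2 Definitions and Background

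Let $X\subset\Re^n$ be nonempty, closed and convex, and let $F:\Re^n\to\Re^n$ be continuously differentiable. The solution set of the VI $(X,F)$ is

$$\mathrm{SOL}(X,F)\equiv\{x\in X:\ (x'-x)^TF(x)\ge0\ \text{ for all }x'\in X\}.$$

The NCP is the case $X=\Re^n_+$. If $F=\nabla f$ with $f$ convex, the solutions are the minimizers of $f$ on $X$.

Let $\theta:\Re^n\to\Re_+$ be continuously differentiable and have a zero. A sequence $\{x^k\}$ is *minimizing* if $\theta(x^k)\to0$, and *stationary* if $\nabla\theta(x^k)\to0$. We consider two properties of $\theta$.

**(M)** Every minimizing sequence is stationary.

**(S)** Every stationary sequence with $\{\theta(x^k)\}$ bounded is minimizing.

The restriction to bounded values in (S) follows [10]; it strengthens our negative results. Property (S) implies

$$\inf\{\|\nabla\theta(x)\|:\ \lambda\le\theta(x)\le\Lambda\}>0\quad\text{whenever }0<\lambda<\Lambda<\infty.\tag{1}$$

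**Definition 1** *A merit kernel for $X$ is a continuously differentiable function $G:\Re^n\times\Re^n\to\Re_+$ such that $G(x,p)=0$ if and only if $x\in X$ and $(x'-x)^Tp\ge0$ for all $x'\in X$. It defines the merit functions $\theta_F(x)\equiv G(x,F(x))$.*

For example, the Fischer–Burmeister merit function has the kernel $\frac12\sum_i\varphi(x_i,p_i)^2$, where $\varphi(a,b)\equiv\sqrt{a^2+b^2}-a-b$. The D-gap function, the implicit Lagrangian and the penalized function of [5] also come from kernels. No separability or growth condition is imposed on $G$.

The next class is much wider. Let $\mathcal F(X)$ consist of the mappings $F=\nabla f$ such that $f$ is convex and $C^\infty$, each derivative of $f$ of positive order is bounded on $\Re^n$, and $\mathrm{SOL}(X,F)\ne\emptyset$.

**Definition 2** *A merit rule assigns to each $F\in\mathcal F(X)$ a continuously differentiable function $\theta_F:\Re^n\to\Re_+$ with zero set $\mathrm{SOL}(X,F)$. The rule is local if there is a function $\rho:(0,\infty)\to(0,\infty)$, with $\rho(s)\to0$ as $s\downarrow0$, such that for all $F,H\in\mathcal F(X)$ and all $x\in X$ with $F(x)\neq0$,*

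$$F=H\ \text{ on }B(x,\rho(\|F(x)\|))\ \Rightarrow\ \theta_F(x)=\theta_H(x).$$

No continuity with respect to $F$ is required. Any rule that uses only $x$, $F(x)$ and derivatives of $F$ at $x$ is local. A local rule may also use the projection of $x-F(x)$ onto $X$, the proximal point that solves the VI with mapping $y\mapsto F(y)+y-x$, and the values of $F$ at these points. Indeed, for $x\in X$ both points lie in $B(x,\|F(x)\|)$.

Some restriction on the available information is necessary for a negative result. The solution set is closed and convex, so $\mathrm{dist}(x,\mathrm{SOL}(X,F))^2$ is continuously differentiable and satisfies both (M) and (S).

We call $h:\Re\to\Re$ a *ramp* if it is convex and differentiable, $h=0$ on $(-\infty,0]$, and $h'=1$ on $[1,\infty)$. A ramp is nondecreasing and satisfies $h(s)\ge s-1$. There are $C^\infty$ ramps, and their derivatives of positive order are bounded. There is also a piecewise polynomial $C^3$ ramp, with $h'(s)=10s^3-15s^4+6s^5$ on $[0,1]$.

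We shall use the mountain pass theorem in the form that needs no compactness assumption; see [3].

**Theorem 1** *Let $\theta:\Re^n\to\Re$ be continuously differentiable, and let $\|x'\|<r<\|x''\|$. If*

$$\max\{\theta(x'),\theta(x'')\}<\mu\equiv\min_{\|x\|=r}\theta(x),$$

*then there is a sequence along which $\nabla\theta\to0$ and $\theta$ converges to a finite limit not less than $\mu$.*

The following lemma is a variant of the known fact that the Palais–Smale condition implies coercivity for functions bounded below [4]. The mountain pass theorem was applied to NCP merit functions in [8].

**Lemma 1** *Let $\theta:\Re^n\to\Re_+$ be continuously differentiable, with a nonempty bounded zero set. If $\theta$ satisfies (S), then all its level sets are bounded.*

**Proof** Choose $r$ so that every zero has norm less than $r$, and put $\mu\equiv\min_{\|x\|=r}\theta(x)>0$. By Theorem 1 and (S), $\theta(x)\ge\mu$ whenever $\|x\|\ge r$.

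Fix $\Lambda>\mu$. By (1), there is a $\kappa>0$ such that $\|\nabla\theta\|>\kappa$ wherever $\mu\le\theta\le\Lambda$. Given $x$ with $\theta(x)\le\Lambda$, let $y$ minimize the coercive function $\theta(\cdot)+\kappa\|\cdot-x\|$. Then

$$\theta(y)\le\Lambda,\qquad\kappa\|y-x\|\le\Lambda,\qquad\|\nabla\theta(y)\|\le\kappa.$$

Hence $\theta(y)<\mu$, so $\|y\|<r$ and $\|x\|<r+\Lambda/\kappa$. □

## 3 The NCP

We begin with two situations in which a suitable kernel gives the equivalence without regularity. The first is a direct consequence of the error bound of Mangasarian and Shiau [14].

**Proposition 1** *Let $X=\Re^n_+$ and $G(x,p)\equiv\|x_-\|^2+\|p_-\|^2+((x^Tp)_+)^2$. Suppose that $F(x)=Mx+q$ with $M$ positive semidefinite, and that a solution exists. Then a sequence is minimizing for $\theta_F$ if and only if it is stationary.*

**Proof** Write $\theta=\theta_F$ and $S=\mathrm{SOL}(X,F)$. The cited error bound gives a constant $C$ such that

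$$\mathrm{dist}(x,S)\le C\left(\theta(x)^{1/2}+\theta(x)^{1/4}\right)\quad\text{for all }x.$$

The function $\theta$ is convex, so $\theta(x)\le\|\nabla\theta(x)\|\,\mathrm{dist}(x,S)$. These two inequalities show that stationary sequences are minimizing.

Conversely, let $\theta(x^k)\to0$. Then $\mathrm{dist}(x^k,S)\to0$. Since $(M+M^T)x$ is constant on $S$ [7, Theorem 3.1.7], the sequence $\{(M+M^T)x^k\}$ is bounded. The formula

$$\tfrac12\nabla\theta(x)=-x_--M^TF(x)_-+(x^TF(x))_+\left[(M+M^T)x+q\right]$$

now gives $\nabla\theta(x^k)\to0$. □

**Proposition 2** *Let $X=\Re_+$ and $G(x,p)\equiv\varphi(x,p)^2+((xp)_+)^2$. Suppose that $F$ is continuously differentiable and nondecreasing, and that a solution exists. Then a sequence is minimizing for $\theta_F$ if and only if it is stationary.*

**Proof** The solution set $S$ is a closed interval, on which $\theta_F=\theta_F'=0$. Outside $S$,

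$$\tfrac12\theta_F'=\varphi\,(\varphi_a+\varphi_bF')+(xF)_+(F+xF'),$$

where $\varphi$ and its partial derivatives $\varphi_a,\varphi_b\le0$ are evaluated at $(x,F(x))$.

To the left of $S$ we have $\min(x,F(x))<0$, so $\varphi>0$ and $\varphi_a<0$. The second term is nonzero only if $x$ and $F(x)$ are both negative. Thus $\theta_F'\le2\varphi\varphi_a<0$. For $x<0$ we also have $\varphi\ge|x|$ and $\varphi_a\le-1$.

To the right of $S$, both $x$ and $F(x)$ are positive and $\varphi<0$. There $\theta_F\ge(xF)^2$ and $\theta_F'\ge2xF^2$, and these lower bounds increase with $x$.

Consequently, each of the two properties of $\{x^k\}$ is equivalent to $\mathrm{dist}(x^k,S)\to0$. □

For nonlinear problems in two or more variables, no local rule achieves the same. The proof uses only two recession directions of the orthant, so we state the result for more general sets.

**Theorem 2** *Let $X=\Re^n_+$ with $n\ge2$, or more generally let $X$ be a closed convex set with two linearly independent recession directions. Consider a local merit rule such that $\theta_H$ satisfies (S) for every $H\in\mathcal F(X)$ with a bounded solution set. Then there are an $F\in\mathcal F(X)$ and a sequence $\{x^k\}\subset X$ such that*

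$$\mathrm{dist}(x^k,\mathrm{SOL}(X,F))\to0,\qquad\theta_F(x^k)\to0,\qquad\|\nabla\theta_F(x^k)\|\to\infty.$$

*In particular, no local merit rule satisfies both (M) and (S) throughout $\mathcal F(X)$.*

**Proof** We first use Lemma 1 to find distant points where the rule must assign a large value to a small, locally constant mapping. We then build one problem that has a solution close to each of these points.

Fix $\bar x\in X$, independent recession directions $e,e'$, and a $C^\infty$ ramp $h$. Choose $v,w$ with $v^Te=w^Te'=0$ and $v^Te'=w^Te=1$. For $k\ge1$ put

$$d^k\equiv e+4^{-k}e',\qquad a^k\equiv v-\tfrac12\,4^{-k}w.$$

Then $\|a^k\|\le A\equiv\|v\|+\|w\|$, and

$$(a^k)^Te'=1,\qquad(a^k)^Td^k>0,\qquad(a^j)^Td^k<0\ \text{ for }j<k.\tag{2}$$

Choose $\varepsilon_k\in(0,2^{-k}]$ so small that $p^k\equiv\varepsilon_ka^k$ satisfies $\rho(\|p^k\|)\le1/(kA)$.

Let $\kappa_k\equiv(p^k)^Td^k/(2\|d^k\|)>0$, and define

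$$g_k(x)\equiv(p^k)^Tx+h\left(\kappa_k\sqrt{1+\|x\|^2}-(p^k)^Tx\right),\qquad H_k\equiv\nabla g_k.$$

The function $g_k$ is convex, its derivatives of positive order are bounded, and $g_k(x)\ge\kappa_k\|x\|-1$. Hence $H_k\in\mathcal F(X)$ and its solution set is bounded. By Lemma 1,

$$\theta_{H_k}(x)\to\infty\quad\text{as }\|x\|\to\infty.\tag{3}$$

Moreover, $H_k=p^k$ on the open set

$$U_k\equiv\{x:\ (p^k)^Tx>\kappa_k\sqrt{1+\|x\|^2}\}.$$

For positive numbers $R_k$ to be chosen, set

$$z^k\equiv\bar x+R_kd^k,\qquad y^k\equiv z^k+\tfrac2k\,e',$$

$$B_k\equiv B\left(y^k,\tfrac1{kA}\right),\qquad\ell_k(x)\equiv(a^k)^T(x-z^k).$$

Both $z^k$ and $y^k$ belong to $X$. Choose $R_1,R_2,\ldots$ successively, each so large that

(a) $B_k\subset U_k$ and $\theta_{H_k}(y^k)\ge1$;

(b) for every $j<k$, $\ell_j<0$ on $B_k\cup\{z^k\}$ and $\ell_k<0$ on $B_j\cup\{z^j\}$.

Condition (a) holds for large $R_k$ by the choice of $\kappa_k$ and by (3). The two quantities in (b) equal $R_k(a^j)^Td^k+O(1)$ and $-R_k(a^k)^Td^k+O(1)$, respectively. By (2), both tend to $-\infty$ as $R_k\to\infty$.

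Now define

$$F(x)\equiv\sum_{k=1}^\infty h'(k\ell_k(x))\,p^k.$$

For each $m\ge0$, the $m$-th derivative of the $k$-th term is bounded on $\Re^n$ by $C_m2^{-k}k^m$, with $C_m$ independent of $k$. Therefore $F$ is $C^\infty$, and it is bounded together with each of its derivatives. It is the gradient of the convex function

$$\sum_{k=1}^\infty\frac{\varepsilon_k}{k}\left[h(k\ell_k(x))-h(k\ell_k(\bar x))\right].$$

By (b), only the $k$-th term of $F$ can be nonzero on $B_k\cup\{z^k\}$. Since $\ell_k(z^k)=0$, we obtain $F(z^k)=0$. Thus $F\in\mathcal F(X)$ and $\theta_F(z^k)=0$. On $B_k$ we have $\ell_k\ge2/k-1/k=1/k$, and so $F=p^k=H_k$ there. Locality and (a) give

$$\theta_F(y^k)=\theta_{H_k}(y^k)\ge1.$$

Move from $z^k$ toward $y^k$ until $\theta_F$ first equals $k^{-1/2}$. The mean value theorem yields a point $x^k$ on this part of the segment with

$$\theta_F(x^k)\le k^{-1/2},\qquad\nabla\theta_F(x^k)^Te'\ge\tfrac12\sqrt k.$$

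Since $\|x^k-z^k\|\le2\|e'\|/k$, the sequence has all the required properties. □

## 4 The VI

The mapping just constructed is built from infinitely many pieces, placed according to the merit rule. This leaves open the possibility that a good kernel exists for semialgebraic problems, or that Proposition 1 extends to other standard cones. We now treat both questions with one argument.

Write $x=(z,u,y)\in\Re^\nu\times\Re\times\Re^m$, where $m=0$ is allowed. Let $X$ be a closed convex set satisfying

$$K\times\Re_+\times\{0\}\ \subset\ X\ \subset\ K\times\Re_+\times\Re^m.\tag{4}$$

The cone $K$, a convex function $N$, and vectors $c(t),d(t)$ are specified in one of two ways.

**Case A.** Here $K=\Re^2_+$ and $N(z)\equiv h(\|z\|-1)$, where $h$ is the piecewise polynomial $C^3$ ramp. We set

$$c(t)\equiv(-\cos t,-\sin t),\qquad d(t)\equiv(\cos t,\sin t).$$

**Case B.** Here $K=\{z\in\Re^3:\ z_3\ge\sqrt{z_1^2+z_2^2}\}$ and $N\equiv0$. We set

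$$c(t)\equiv(-\cos t,-\sin t,1),\qquad d(t)\equiv(\cos t,\sin t,1).$$

In both cases,

$$\|c'(t)\|=1,\qquad1\le\|d(t)\|\le2,\qquad c'(t)^Td(s)=\sin(t-s).\tag{5}$$

For $t\in T\equiv(0,\pi/2)$, $a\in\Re^\nu$ and $b\in\Re$, define the convex functions

$$f_t(x)\equiv N(z)+c(t)^Tz+\tfrac12\|y\|^2,\qquad f_{t,a,b}(x)\equiv f_t(x)+\tfrac12(u-a^Tz-b)^2.$$

Let $F_t$ and $F_{t,a,b}$ be their gradients. In Case A, each of these mappings is semialgebraic and has a bounded, Lipschitz continuous Jacobian. In Case B, they are affine. We shall use the identity

$$F_{t,a,b}(x)=F_t(x)+(u-a^Tz-b)\,(-a,1,0).\tag{6}$$

**Lemma 2** *The following statements hold for every $t\in T$.*

*(i) The point $(Rd(t),u,0)$ solves the VI $(X,F_t)$ for all $R\ge2$ and $u\ge0$.*

*(ii) If $a^Td(t)>0$, then the VI $(X,F_{t,a,b})$ is solvable.*

*(iii) If $a^Td(t)<0$, then $\mathrm{SOL}(X,F_{t,a,0})$ is nonempty and bounded.*

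**Proof** In Case A, $\nabla N(z)=z/\|z\|$ for $\|z\|\ge2$, so $F_t$ vanishes at the point in (i). In Case B, $F_t$ equals $(c(t),0,0)$ there, and $c(t)^Tz\ge0=c(t)^Td(t)$ for all $z\in K$. Together with (4), this proves (i). For (ii), take $R$ large and $u=Ra^Td(t)+b$, and use (6).

For (iii), let $\psi(z)\equiv\|z\|+c(t)^Tz$ in Case A and $\psi(z)\equiv c(t)^Tz$ in Case B. On $K$, this function is nonnegative and vanishes only on the ray through $d(t)$. Since $a^Td(t)<0$, the continuous, positively homogeneous function

$$\omega(x)\equiv\psi(z)+|u-a^Tz|+\|y\|$$

is positive at every nonzero point of $K\times\Re_+\times\Re^m$. Also $f_{t,a,0}\ge\omega-3$. Hence $f_{t,a,0}$ is coercive on $X$. □

Let $P$ be the open parameter set $\{(t,a,b):\ t\in T,\ a^Td(t)>0\}$. Given a kernel, we write $\theta_t$ and $\theta_{t,a,b}$ for the merit functions of $F_t$ and $F_{t,a,b}$.

**Theorem 3** *Let $X$ satisfy (4), in Case A or Case B, and let $G$ be a merit kernel for $X$. Suppose that, for every $t\in T$, property (S) holds for $\theta_t$ and for all $\theta_{t,a,0}$ with $a^Td(t)<0$. Then, for every $(t,a,b)$ in a dense $G_\delta$ subset of $P$, there is a sequence $\{x^k\}$ with*

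$$\theta_{t,a,b}(x^k)\to0,\qquad\|\nabla\theta_{t,a,b}(x^k)\|\to\infty.$$

The idea is to compare two members of the family that have the same value at a point but different Jacobians. Bounds on the gradients of their merit functions restrict how fast $G(x,p)$ changes with $p$. Together with (S), this restricts how fast a level set of $\theta_t$ can recede as $t$ varies. The solution set turns faster, and the part of the level set left behind contradicts Lemma 1.

**Proof** For each positive integer $j$, let

$$E_j\equiv\{(t,a,b)\in P:\ \|\nabla\theta_{t,a,b}(x)\|\le j\ \text{ whenever }\theta_{t,a,b}(x)<1/j\}.$$

The merit functions and their gradients are jointly continuous in $x$ and the parameters, so $E_j$ is closed in $P$. A parameter outside every $E_j$ has a sequence of the required kind. By Baire's theorem, it suffices to show that each $E_j$ has empty interior.

Suppose instead that, for some nonempty open interval $I$ and some $r>0$,

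$$I\times B(a^*,2r)\times[b^*-r,b^*+r]\subset E_j.\tag{7}$$

Put $\delta\equiv1/j$.

*Step 1: a uniform lower bound on the gradient.* For positive integers $i$, the sets

$$D_i\equiv\{t\in I:\ \|\nabla\theta_t(x)\|\ge1/i\ \text{ whenever }\delta/4<\theta_t(x)<\delta\}$$

are closed in $I$, and by (1) they cover $I$. Baire's theorem gives $i$, $t_0$ and $\tau_0>0$ such that $[t_0,t_0+\tau_0]\subset D_i$.

*Step 2: an upper bound on the derivative in $t$.* We claim that if $t\in I$, $\theta_t(x)<\delta$, $z\ne0$ and

$$|u-(a^*)^Tz-b^*|\le r\|z\|,\tag{8}$$

then

$$\left|\frac{\partial\theta_t(x)}{\partial t}\right|\le\frac{2j}{r}\left(1+|c'(t)^Tz|\right).\tag{9}$$

To see this, put

$$a\equiv a^*+\frac{u-(a^*)^Tz-b^*}{\|z\|^2}\,z,\qquad\sigma\equiv\frac{r}{1+|c'(t)^Tz|},$$

$$\tilde a\equiv a+\sigma c'(t),\qquad\tilde b\equiv b^*-\sigma c'(t)^Tz.$$

By (7) and (8), both $(t,a,b^*)$ and $(t,\tilde a,\tilde b)$ belong to $E_j$. Moreover,

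$$u=a^Tz+b^*=\tilde a^Tz+\tilde b.$$

By (6), both mappings equal $F_t(x)$ at $x$. Both merit values at $x$ are therefore less than $\delta$, and both gradients have norm at most $j$.

Write $\nabla_pG(x,F_t(x))=(\xi_z,\xi_u,\xi_y)$. Since $F_t$ does not depend on $u$, differentiation with the parameters held fixed gives

$$\frac{\partial\theta_{t,a,b^*}(x)}{\partial u}=\frac{\partial G}{\partial u}(x,F_t(x))+\xi_u-a^T\xi_z.$$

The same formula holds for $(t,\tilde a,\tilde b)$ with $\tilde a$ in place of $a$. Subtraction yields $\sigma|c'(t)^T\xi_z|\le2j$. Since $\partial\theta_t(x)/\partial t=c'(t)^T\xi_z$, this is (9).

*Step 3: deforming a segment of solutions.* By (7), $\gamma\equiv(a^*)^Td(t_0)>0$. Define

$$\eta\equiv\min\{\gamma,r/6\},\qquad C\equiv12ij/r,\qquad C'\equiv3+5\|a^*\|.$$

Fix $\tau>0$ so small that

$$\tau\le\min\{\tau_0,1/2,1/C\},\qquad(1+\|a^*\|)\tau\le r/6,\qquad CC'\tau<\eta,\tag{10}$$

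and put $t_1\equiv t_0+\tau$. Let $R\ge\max\{1/\tau,\,6|b^*|/r\}$ be arbitrary; in particular, $R\ge2$. By Lemma 2(i), $\theta_{t_0}$ vanishes on the segment

$$\Gamma_R\equiv\{(Rd(t_0),\,R(\gamma+s),\,0):\ |s|\le\eta\}.$$

Let $Q_R$ be the compact set of points at distance at most $\tau R$ from $\Gamma_R$. For $x\in Q_R$ and $t\in[t_0,t_1]$, (5) and (10) give

$$\|z\|\ge R/2,\qquad|c'(t)^Tz|\le2\tau R,$$

$$|u-(a^*)^Tz-b^*|\le\eta R+(1+\|a^*\|)\tau R+|b^*|\le rR/2.$$

Thus (8) holds. Consider the compact set

$$\Sigma\equiv\{(x,t)\in Q_R\times[t_0,t_1]:\ \theta_t(x)=\delta/2\}.$$

Steps 1 and 2, together with $\tau R\ge1$, show that on $\Sigma$,

$$\|\nabla\theta_t(x)\|\ge\frac1i,\qquad\left|\frac{\partial\theta_t(x)}{\partial t}\right|\le\frac{6j\tau R}{r}=\frac{C\tau R}{2i}.$$

The formula for $\theta_t$ makes sense for all real $t$. The vector field

$$V(x,t)\equiv-C\tau R\,\frac{\nabla\theta_t(x)}{\max\{\|\nabla\theta_t(x)\|,1/i\}}$$

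is continuous everywhere and has norm at most $C\tau R$. It satisfies

$$\nabla\theta_t(x)^TV(x,t)+\frac{\partial\theta_t(x)}{\partial t}<0\quad\text{on }\Sigma.\tag{11}$$

Replace $V$ by its convolution with a sufficiently narrow mollifier. It is then smooth and obeys the same norm bound. It still satisfies (11), because $\Sigma$ is compact.

Solve $\dot x=V(x,t)$ on $[t_0,t_1]$ with $x(t_0)\in\Gamma_R$. The solution exists on the whole interval and depends continuously on the initial point. It satisfies

$$\|x(t)-x(t_0)\|\le C\tau^2R\le\tau R,\tag{12}$$

so it stays in $Q_R$. The function $t\mapsto\theta_t(x(t))$ starts at zero. If it reached $\delta/2$, its derivative at the first such time would be nonnegative, contrary to (11). Hence

$$\theta_{t_1}(x(t_1))<\delta/2\quad\text{for every }x(t_0)\in\Gamma_R.\tag{13}$$

*Step 4: the contradiction.* Define the vector

$$\hat a\equiv a^*+\frac{2\|a^*\|+1}{\sin\tau}\,c'(t_0),$$

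which does not depend on $R$. By (5) and $\sin\tau\ge\tau/2$,

$$\hat a^Td(t_0)=\gamma,\qquad\hat a^Td(t_1)\le-1,\qquad1+\|\hat a\|\le C'/\tau.$$

The linear function $\ell(x)\equiv u-\hat a^Tz$ takes the values $-\eta R$ and $\eta R$ at the two ends of $\Gamma_R$. By (10) and (12), it changes by at most $CC'\tau R<\eta R$ along each trajectory. It therefore has opposite signs at the ends of the deformed segment. So some terminal point $x^R=x(t_1)$ satisfies $\ell(x^R)=0$. By (6) and (13),

$$\theta_{t_1,\hat a,0}(x^R)=\theta_{t_1}(x^R)<\delta/2,\qquad\|x^R\|\ge R/2.$$

Since $R$ can be arbitrarily large, $\theta_{t_1,\hat a,0}$ has an unbounded level set. But this function satisfies (S), and its zero set is nonempty and bounded by Lemma 2(iii). This contradicts Lemma 1. □

**Corollary 1** *In each of the following settings, every merit kernel violates (M) or (S) on some solvable monotone problem.*

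*(i) $X=\Re^n_+$ with $n\ge3$, and $F$ is semialgebraic with a bounded, Lipschitz continuous Jacobian.*

*(ii) $X$ is the product of the three-dimensional second-order cone and $\Re_+$, and $F$ is affine.*

*(iii) $X$ is the cone of positive semidefinite matrices of a given order at least three, and $F$ is affine.*

**Proof** Setting (i) is Case A with $m=n-3$, and (ii) is Case B with $m=0$. For (iii), equip the symmetric matrices $W$ with the trace inner product, and put

$$z\equiv(W_{11}-W_{22},\ 2W_{12},\ W_{11}+W_{22})/\sqrt2,\qquad u\equiv W_{33}.$$

Let $y$ collect the remaining orthonormal coordinates. Then (4) holds in Case B. In each setting, either the hypothesis of Theorem 3 fails, which violates (S), or its conclusion holds, which violates (M). All the problems concerned are solvable by Lemma 2. □

A uniformly continuous gradient implies (M) [10, Theorem 1], and a global inequality $\|\nabla\theta\|\ge\kappa\theta^\alpha$ with $\kappa,\alpha>0$ implies (S). In the settings of Corollary 1, no kernel can therefore provide both on all solvable monotone problems, even with a modulus of continuity, constant and exponent that depend on the problem.

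Parts (ii) and (iii) cannot be extended to arbitrary merit functions that use the Jacobian. An affine mapping is determined by its value and Jacobian at one point, so the squared distance to the solution set would then be admissible. We do not know whether part (i) holds for $n=2$, or whether part (ii) holds for a single second-order cone.
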